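\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\non}{\mathrm{non}}
\newcommand{\hu}{\mathrm{h}}
\newcommand{\sh}{\mathrm{s}}

\title{A Short Proof of the Bounds for\\
Alphabetic Coding with Exponential Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ordered search that must finish before a memoryless deadline calls for an
alphabetic binary tree minimizing $\log_a\sum_i w(i)a^{l(i)}$, where
$a\in(0,1)$. Baer gave a cubic-time exact algorithm and, for $a>1/2$ and
positive probabilities, redundancy bounds for approximation algorithms using
$O(n)$ and $O(n\log n)$ arithmetic operations. This note gives a short proof
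of these bounds with the same running times. One merging rule, of a kind
familiar from minimax trees, replaces the search for minimal points, the
assignment of codewords, and the pruning of the code tree. One nonincreasing
sum proves it correct. We also show that the original procedure can fail when
adjacent lengths are equal, and prove the bounds for it after a small repair.
\end{abstract}

\section{Introduction}

A search by comparisons among $n\ge2$ ordered items is described by a binary
tree. Item $i$ has weight $w(i)>0$ and occupies a leaf of depth $l(i)$. We
write $\bl$ for the vector of these depths, or lengths. Every internal node is
taken to have two children, since deleting a node with one child only shortens
paths.

\begin{definition}
A tree is \emph{alphabetic} if its leaves, read from left to right, are in
increasing order.
\end{definition}

For $a>0$, $a\ne1$, the cost of a length vector is
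\begin{equation}
L_a(w,\bl)=\log_a\sum_{i=1}^n w(i)a^{l(i)}. \label{cost}
\end{equation}
The cost is strictly increasing in each length, and it grows by exactly $1$
when every length does. If the order of the leaves is free, a minimizing tree
is found in $O(n\log n)$ time by repeatedly merging the two smallest weights
$x,y$ into one of weight $a(x+y)$; see \cite{HKT,Park,Humb}, the last of which
covers $a<1$. Throughout, arithmetic operations have unit cost, including
powers, logarithms and ceilings.

Baer \cite{Baer} gave two theorems on the alphabetic problem. The first is a
dynamic program for the optimum. The second, for $a>1/2$, bounds the optimum
and two fast approximations in terms of the unordered optimum and R\'enyi
entropy. Its proof rests on Campbell's entropy bounds \cite{Camp0,Camp}, on
Nakatsu's method of lengthening codewords at local minima \cite{Naka}, and on
Yeung's pruning step \cite{Yeung}.

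The work in the second theorem lies in making a code alphabetic, in linear
time, while adding at most one bit to each codeword. Existence alone follows
quickly from the interval argument of Gilbert and Moore \cite{GiMo}, but that
argument produces codewords, whose total length can be superlinear. Bruno, De
Prisco, De Santis and Vaccaro \cite[Lemmas 1 and 2]{BDDV} obtain the tree in
linear time. They use Nakatsu's truncated partial sums, bitwise operations on
those sums, a two-sided exponential search, and a recurrence for the running
time. Alternatively, one can combine an existence proof with a linear-time
algorithm for integer alphabetic minimax trees \cite{KK,CKP} and the proof that
this algorithm is optimal. Lemma~\ref{merge} below gives existence,
construction and running time together, and needs none of these tools.

The ingredients have precedents. The target lengths follow Yeung \cite{Yeung},
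and minima of adjacent lengths occur in Nakatsu's criterion \cite{Naka}. The
closest work is that of Kirkpatrick and Klawe \cite{KK} and of Coppersmith,
Klawe and Pippenger \cite{CKP}, who build trees by local merging; as we recall
it, \cite{CKP} also uses a sum over adjacent pairs like ours. Essentially the
same merging rule drives Jug\'e's sorting algorithm \cite{Juge}, and Munro and
Wild \cite{MW} schedule merges by integer labels on boundaries. We claim no
priority for the rule or the sum. Our contribution is the short proof of Baer's
bounds that they yield, together with the correction to his procedure.

Section~\ref{opt} proves the first theorem for completeness, by a condensed
form of the original argument. Section~\ref{appx} proves the second, and then
returns to the original procedure.

\section{Optimal Alphabetic Trees}\label{opt}

\begin{definition}
An internal node \emph{splits at} $s$ if $s$ is the first leaf of its right
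subtree.
\end{definition}

The following is Baer's adaptation of the recurrence in \cite{GiMo}.

\begin{theorem}[\cite{Baer}]
Let $0<a<1$, and set
\[
W_{j,j}=w(j),\qquad
W_{j,k}=a\max_{j<s\le k}\,(W_{j,s-1}+W_{s,k})\quad(j<k).
\]
Then $W_{j,k}$ is the largest value of $\sum_{i=j}^k w(i)a^{l(i)}$ over
alphabetic trees on $j,\dots,k$. These values, and an alphabetic tree
minimizing \eqref{cost}, can be found in $O(n^3)$ time and $O(n^2)$ space.
\end{theorem}

\begin{proof}
A tree whose root splits at $s$ consists of any tree on $j,\dots,s-1$ and any
tree on $s,\dots,k$, and its value is $a$ times the sum of theirs. Maximizing
over the two trees and $s$ gives the recurrence. There are $O(n^2)$ entries,
each taking $O(n)$ time when computed in order of $k-j$. Storing a best $s$
with each entry records a tree of largest value, which has least cost because
$\log_a$ is decreasing.
\end{proof}

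\section{Approximation Algorithms and Their Bounds}\label{appx}

From now on $\sum_i w(i)=1$, $a>1/2$ and $a\ne1$. Put
\[
\alpha=\frac1{1+\log_2a},\qquad Z=\sum_{i=1}^n w(i)^\alpha,\qquad
q(i)=\frac{w(i)^\alpha}{Z},\qquad H_\alpha(w)=\frac{\log_2Z}{1-\alpha},
\]
so that $H_\alpha$ is R\'enyi entropy. The lengths of a binary tree satisfy the
Kraft inequality $\sum_i2^{-l(i)}\le1$. Conversely, for any integers satisfying
it, some tree, not necessarily alphabetic, has lengths no larger. We use two
vectors that satisfy it: the Huffman-like $\bl^\hu$, which minimizes
\eqref{cost} over all trees, and the Shannon-like $\bl^\sh$, given by
$l^\sh(i)=\lceil-\log_2q(i)\rceil$. Fig.~\ref{alg} turns either into an
alphabetic tree.

\begin{figure}[ht]
\hrule\medskip
\begin{center}\textbf{Procedure for Building a Near-Optimal Tree}\end{center}
\begin{enumerate}
\item Let $\bl^\non$ be $\bl^\hu$ or $\bl^\sh$. Set $m(i)=l^\non(i)$ for
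$i\in\{1,n\}$, and $m(i)=l^\non(i)+1$ otherwise.
\item Place the items in a row, as one-leaf trees. Give the gap between $s-1$
and $s$ the label $d(s)=\min\{m(s-1),m(s)\}$.
\item Repeat until one tree remains. Choose the leftmost gap whose label is at
least that of the next gap, or the last gap if there is no such gap.
\emph{Close} it by joining the two trees beside it under a new node, which
inherits its label. If the next gap has the same label, lower that gap's label
by~$1$.
\end{enumerate}
\hrule
\caption{The approximation algorithm. Ties act like carries in binary
addition.}
\label{alg}
\end{figure}

\begin{lemma}\label{merge}
For any integers $m(1),\dots,m(n)$ with $\sum_{s=2}^n2^{-d(s)}<1$, Steps 2
and~3 build, in $O(n)$ time and space, an alphabetic tree with $l(i)\le m(i)$
for every~$i$.
\end{lemma}

\begin{proof}
Only neighbors are joined, so the tree is alphabetic. Consider the sum of
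$2^{-\text{label}}$ over the open gaps. Closing a gap with label $d$ removes
$2^{-d}$, and lowering the next label from $d$ to $d-1$ adds $2^{-d}$. So the
sum stays below $1$, and every label is always positive.

Just after a gap closes, the gaps beside the new tree have smaller labels than
its root: the left one because it was not chosen, and the right one by the
choice and the tie rule. The parent of this root will come from one of those
gaps, and labels never rise. Hence labels strictly decrease from each internal
node to its parent. The parent of leaf $i$ comes from a gap beside $i$, so its
label is at most $m(i)$. The $l(i)$ nodes above leaf $i$ thus have distinct
labels in $\{1,\dots,m(i)\}$, and $l(i)\le m(i)$.

Keep the open gaps in a doubly linked list and scan it from the left. A closing
changes no label to its left, so the scan need only back up by one gap. There
are $n-1$ closings, and therefore $O(n)$ moves in all.
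\end{proof}

For example, take the instance $w=(8,1,9,6,2)/26$, $a=0.6$ from \cite{Baer}.
Here $\bl^\sh=(2,13,1,4,10)$ and $m=(2,14,2,5,10)$. The labels evolve as
follows, with the chosen gap underlined:
\[
(\underline2,2,2,5)\to(1,2,\underline5)\to(1,\underline2)\to(\underline1).
\]
The output has lengths $(2,2,2,3,3)$, as it does in \cite{Baer}.

\begin{theorem}[the bounds of \cite{Baer}]\label{bounds}
Let $w$ be a positive probability vector, and let $a>1/2$, $a\ne1$. Write
\begin{itemize}
\item $L_a^{\bar{\mathrm a}}(w)$ for the least cost of an alphabetic tree,
\item $L_a^\hu(w)$ and $L_a^\sh(w)$ for the costs of $\bl^\hu$ and $\bl^\sh$,
\item $L_a^{\tilde\hu}(w)$ and $L_a^{\tilde\sh}(w)$ for the costs of the trees
that Fig.~\ref{alg} builds from them.
\end{itemize}
The two trees are found in $O(n\log n)$ and $O(n)$ time respectively, and
\begin{align}
H_\alpha(w)\le L_a^\hu(w)\le L_a^{\bar{\mathrm a}}(w)\le L_a^{\tilde\hu}(w)
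&<1+L_a^\hu(w)<2+H_\alpha(w),\label{hb}\\
H_\alpha(w)\le L_a^\hu(w)\le L_a^{\bar{\mathrm a}}(w)\le L_a^{\tilde\sh}(w)
&<1+L_a^\sh(w)<2+H_\alpha(w).\label{sb}
\end{align}
\end{theorem}

\begin{proof}
The larger of two positive numbers is less than their sum, so
\[
\sum_{s=2}^n2^{-d(s)}<\sum_{s=2}^n\bigl(2^{-m(s-1)}+2^{-m(s)}\bigr)
=\sum_{i=1}^n2^{-l^\non(i)}\le1.
\]
By Lemma~\ref{merge}, no length grows by more than $1$, and the first does not
grow at all. The output therefore costs less than $1+L_a(w,\bl^\non)$, which is
the fourth inequality of each line. It takes $O(n)$ time beyond the time to
find $\bl^\non$. The second and third inequalities hold by the definitions of
the two optima.

The outer inequalities are Campbell's, and we derive them through the known
reduction of cost to redundancy \cite{Camp0,Camp,Baer11}. Let $t=\log_2a>-1$.
Since $1/\alpha=1+t$ and $1-\alpha=t\alpha$, we have
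$w(i)=Z^{1/\alpha}q(i)^{1+t}=a^{H_\alpha(w)}q(i)^{1+t}$. Thus
\[
L_a(w,\bl)-H_\alpha(w)=\log_2M_t,\qquad\text{where}\quad
M_t=\Bigl(\sum_i q(i)\bigl(q(i)2^{l(i)}\bigr)^t\Bigr)^{1/t}
\]
is a weighted power mean of the numbers $q(i)2^{l(i)}$. Power means are
nondecreasing in the exponent \cite{HLP}, so for $\bl^\hu$ we get
$M_t\ge M_{-1}=1/\sum_i2^{-l^\hu(i)}\ge1$. For $\bl^\sh$, all the numbers
averaged are below $2$, so $M_t<2$. Hence
$H_\alpha(w)\le L_a^\hu(w)\le L_a^\sh(w)<1+H_\alpha(w)$.
\end{proof}

The same proof covers expected length and Shannon entropy, the limit $a\to1$,
with $q=w$ and the geometric mean $M_0$. Positive weights are implicit in
\cite{Baer} and cannot be dropped: for $w=(0,1,0)$, the vector $\bl^\sh$ is
undefined and $L_a^{\bar{\mathrm a}}(w)=2=1+L_a^\hu(w)$.

It remains to compare Fig.~\ref{alg} with the procedure in \cite{Baer}; nothing
above depends on this comparison. Call a maximal run of equal entries of
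$\bl^\non$ a \emph{valley} if it has a larger entry on each side. Baer's
procedure adds $1$ to the length of the lightest item in each valley. It then
gives each item in turn the leftmost available codeword of the prescribed
length, and finally prunes the tree. Whenever this produces a code, its lengths
are at most $m(i)$, so the proof of \eqref{hb} and \eqref{sb} applies to it
unchanged.

It does not always produce a code. (Sheinwald \cite{Shein} found a gap in
Nakatsu's analysis, as reported in \cite{BDDV}.) Take $a=0.9$ and
$w=(3,10,9,10,3)/35$. Then $\bl^\hu=(3,2,2,2,3)$, while
$q\approx(0.072,0.297,0.262,0.297,0.072)$ gives $\bl^\sh=(4,2,2,2,4)$. In both
versions only item $3$ is lengthened, so items $2$ and $4$ need two-bit
codewords. To leave room for items $1$ and $5$, these must be $01$ and $10$,
which leaves no room for item~$3$.

\begin{result}
Modify Baer's procedure to lengthen the first two items of each valley, or the
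only item of a one-item valley. Under the hypotheses of Theorem~\ref{bounds},
it then always produces an alphabetic code, and \eqref{hb} and \eqref{sb} hold
for its outputs. In particular, no change is needed when every valley is a
single item.
\end{result}

\begin{proof}
Label the gaps as in Step~2, using the newly prescribed lengths in place of
$m$. Divide $\bl^\non$ into maximal runs of equal entries. Charge a gap inside
a run to that run, and a gap between runs to the one with the smaller entry.

A run of $k$ entries equal to $\lambda$ is charged only gaps with labels at
least $\lambda$. It is charged at most $k$ gaps unless it is a valley. A valley
is charged $k+1$, but the two leftmost have labels at least $\lambda+1$. Each
run therefore contributes at most $k2^{-\lambda}$ to $\sum_s2^{-d(s)}$. A run
with the largest entry is charged only $k-1$ gaps, so
$\sum_s2^{-d(s)}<\sum_i2^{-l^\non(i)}\le1$.

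By Lemma~\ref{merge} and padding with zeros, some alphabetic code has exactly
the prescribed lengths. By induction on $i$, the leftmost available codeword
for item $i$ exists and lies no further right than the $i$th word of that code.
So the procedure succeeds. It lengthens only interior items, each by at most
$1$, and the bounds follow as in Theorem~\ref{bounds}.
\end{proof}

\end{document}
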